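# Hölder Stability of Distributionally Robust Optimization with Moment Constraints beyond the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu and Zhang proved under a Slater condition that the ambiguity set defined by $\mathbb E_P[A(\xi)]+B(x,u)\in\mathcal K$, and the associated optimal values, are Hölder continuous. We remove the Slater condition when the support is a compact subset of $\mathbb R^k$, the $m$ moment functions are continuous and piecewise polynomial of degree at most $d$, and $\mathcal K$ is a product of polyhedral, second-order and semidefinite cones. On every polytope of feasible values of $B$, the ambiguity set is Hölder continuous in the Kantorovich metric with exponent $(256d)^{-km}$. No exponent above $d^{-km}$ is valid for the whole class, and the conclusion can fail for nonpolyhedral parameter sets or in total variation. For piecewise polynomial, Lipschitz dependence on a feasible parameter in any compact semialgebraic set, Hölder continuity holds if and only if the ambiguity set is inner semicontinuous. For Lipschitz objectives the estimates pass to the optimal values and, when the data are semialgebraic and the decision set is compact, to the optimal decisions.

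**Key words.** Distributionally robust optimization, moment constraints, Hoffman's lemma, facial reduction, Hölder continuity, Kantorovich metric

## 1 Introduction

We study the distributionally robust optimization (DRO) problem

$$\vartheta(u):=\inf_{x\in X}v(x,u),\qquad v(x,u):=\sup_{P\in\mathcal P(x,u)}\mathbb E_P[f(x,\xi)],\tag{1.1}$$

with ambiguity set

$$\mathcal P(x,u):=\{P\in\mathscr P:\ \mathbb E_P[\Psi(x,u,\xi)]\in\mathcal K\}.\tag{1.2}$$

Here $X\subset\mathbb R^n$, the parameter $u$ ranges over a subset $U$ of a Banach space, and $\mathscr P$ is the set of Borel probability measures on a nonempty compact set $\Xi\subset\mathbb R^k$. The cone $\mathcal K\subset\mathbb R^m$ is closed and convex, with matrix spaces identified with Euclidean spaces. Both $f$ and $\Psi$ are continuous in $\xi$.

Zhang, Xu and Zhang [21, Theorems 2.1, 3.1 and 3.2] proved local Hölder continuity of $\mathcal P$, $v$ and $\vartheta$ for

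$$\Psi(x,u,\xi)=A(\xi)+B(x,u).\tag{1.3}$$

To describe their hypothesis, put

$$\mathcal M(b):=\{P\in\mathscr P:\mathbb E_P[A]+b\in\mathcal K\},\qquad \mathcal D:=\{b:\mathcal M(b)\ne\emptyset\}=\mathcal K-\operatorname{conv}A(\Xi).$$

Their Slater condition is $B(x_0,u_0)\in\operatorname{int}\mathcal D$, and their result on $\vartheta$ needs it at every decision. It fails if some decision makes a covariance bound singular or drives a moment to an extreme feasible value.

The analysis in [21] rests on a Hoffman lemma for measures, which extends one of Sun and Xu [20]. Liu, Pichler and Xu [13] obtained such a lemma for $\zeta$-metrics under a Slater condition. Liu, Yuan and Zhang [14] studied Hoffman bounds and their constants for equality and inequality systems. These bounds are linear in the residual, and linear bounds already fail for $\mathbb E_P[\xi^2]\le0$ on $[0,1]$.

For a fixed finite-dimensional conic system, facial reduction [5] gives error bounds without constraint qualifications; see Sturm [19], Lourenço [15], and Lindstrom, Lourenço and Pong [12]. Schlosser [18] integrates a Łojasiewicz inequality against nearly optimal measures in polynomial optimization. We use both ideas. They do not by themselves give continuity of $\mathcal M$, which requires one constant for all $b$, even as $b$ approaches a smaller face of $\mathcal D$.

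Our main result supplies that uniformity. For piecewise polynomial $A$ and the standard cones (Assumption 2.1), $\mathcal M$ is Hölder continuous with exponent $(256d)^{-km}$ on **every polytope contained in $\mathcal D$**, however it meets the boundary (Lemma 2.3 and Theorem 2.1). Thus, if $X$ and $U$ are polytopes and $B$ is affine, nonemptiness of the ambiguity sets replaces the Slater condition. The exponent is optimal up to the value of the constant $256$ (Theorem 2.2). The qualitative precedent is the theorem of Gale, Klee and Rockafellar [8] on semicontinuity of convex functions on polytopes. For other compact semialgebraic parameter sets, and without (1.3), Theorem 2.3 gives a necessary and sufficient condition.

Unlike [21], we assume compact support and, for the optimal values, Lipschitz continuity of $f$ in $\xi$. Our multiplicative constants depend on the data and are not computed.

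Section 2 treats the ambiguity set, Sections 3 and 4 the optimal values and solutions, and Section 5 two special classes. The appendix contains the algebraic tools.

Throughout, finite-dimensional norms are Euclidean, and $\operatorname{ri}$ and $\operatorname{aff}$ denote relative interior and affine hull. We write $\mathbb D(S,S'):=\sup_{s\in S}\operatorname{dist}(s,S')$, and $\mathbb H$ for the Hausdorff distance. Faces are nonempty; for their basic properties see [17, Sections 11 and 18]. The constant $C$ may change from line to line.

## 2 Stability of the ambiguity set

### 2.1 Kantorovich metric

Let $W(P,Q)$ be the supremum of $\mathbb E_P[h]-\mathbb E_Q[h]$ over all $1$-Lipschitz $h$. It equals the least expected distance over couplings of $P$ and $Q$, is at most $\operatorname{diam}\Xi$, and metrizes the weak topology, in which $\mathscr P$ is compact. We write $W(Q,\mathcal A)$, $\mathbb D_W$ and $\mathbb H_W$ for the associated set distances.

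The total variation metric of [21] cannot be retained. For $\mathbb E_P[\xi]\le u$ on $[0,1]$, the measure $\delta_u$ is feasible, but for all $u\in(0,1]$ it has total variation distance $2$ from the limiting set $\{\delta_0\}$.

We will use repeatedly that

$$(1-t)\mathcal M(b)+t\mathcal M(b')\subset\mathcal M((1-t)b+tb'),\qquad t\in[0,1].\tag{2.1}$$

### 2.2 Facial reduction

The set $\mathcal D=\{y-\mathbb E_P[A]:y\in\mathcal K,\ P\in\mathscr P\}$ is closed and convex. For a face $F$ of $\mathcal D$, define

$$Z_F:=\{\xi\in\Xi:-A(\xi)\in F\},\qquad G_F:=\{y\in\mathcal K:F+y\subset F\}.$$

The sets $Z_F$ are analogues of the core varieties of [3].

Suppose that $z\mapsto\lambda\cdot z$ is nonconstant on $F$ and attains its minimum $\gamma$ there. Let $F'$ be the face of minimizers. We call $(F,\lambda)$ a *step* from $F$ to $F'$, and put $g(\xi):=-\lambda\cdot A(\xi)-\gamma$. A *chain* is a sequence of consecutive steps. Each step lowers the dimension, so a chain has at most $m$ steps.

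**Lemma 2.1** *Every face $F$ of $\mathcal D$ is the end of a chain starting at $\mathcal D$. The set $Z_F$ is nonempty and compact, $G_F$ is a face of $\mathcal K$, and for $y\in\mathcal K$ and $P\in\mathscr P$,*

$$y-\mathbb E_P[A]\in F\iff y\in G_F\ \text{ and }\ P(Z_F)=1.\tag{2.2}$$

*For a step from $F$ to $F'$, we have $g\ge0$ on $Z_F$, $\lambda\cdot y\ge0$ on $G_F$, and*

$$Z_{F'}=Z_F\cap\{g=0\},\qquad G_{F'}=G_F\cap\lambda^\perp.$$

**Proof.** If $F$ is properly contained in a face $E$, a nontrivial supporting hyperplane of $E$ at a point of $\operatorname{ri}F$ gives a step from $E$ to a face containing $F$. Iteration gives the chain.

We prove the rest by induction along it, starting from $Z_{\mathcal D}=\Xi$ and $G_{\mathcal D}=\mathcal K$. Assume (2.2) for $F$, and that $G_F$ is a face. The assertions on $g$ and $Z_{F'}$ follow from the definitions. The inclusion $F+G_F\subset F$ gives $\lambda\cdot y\ge0$ on $G_F$, and $G_F\cap\lambda^\perp\subset G_{F'}$.

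Conversely, let $y\in G_{F'}$ and $y_0-\mathbb E_P[A]\in F'$, with $y_0\in\mathcal K$. Then $\lambda\cdot y=0$, and $y_0+y\in G_F$ by (2.2). Since $G_F$ is a face of the cone $\mathcal K$, we get $y\in G_F$. Finally, (2.2) for $F'$ follows from

$$\lambda\cdot(y-\mathbb E_P[A])-\gamma=\lambda\cdot y+\mathbb E_P[g].\qquad\blacksquare\tag{2.3}$$

**Definition 2.1** A step *has exponent* $a\in(0,1]$ if for each $R>0$ there is $C$ such that

$$\begin{aligned}\min_{\eta\in Z_{F'}}\big(\|\xi-\eta\|+\|A(\xi)-A(\eta)\|\big)&\le Cg(\xi)^a&&(\xi\in Z_F),\\ \operatorname{dist}(y,G_{F'})&\le C(\lambda\cdot y)^a&&(y\in G_F,\ \|y\|\le R).\end{aligned}\tag{2.4}$$

A number $\alpha\in(0,1]$ is *admissible* for $\Theta\subset\mathcal D$ if an exponent can be chosen for each step whose end meets $\Theta$, so that the product of the exponents is at least $\alpha$ along every chain from $\mathcal D$ whose end meets $\Theta$.

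If $\Theta\subset\operatorname{ri}\mathcal D$, there are no such steps and $\alpha=1$ is admissible.

A mapping is *piecewise polynomial of degree at most $d$* if its domain is a finite union of compact pieces, each defined by finitely many nonstrict polynomial inequalities of degree at most $d$, on each of which it agrees with a polynomial mapping of degree at most $d$. Such a mapping is continuous. The numbers of pieces and inequalities are unrestricted.

**Assumption 2.1** *(a) $A:\Xi\to\mathbb R^m$ is piecewise polynomial of degree at most $d$, where $d\ge1$. (b) $\mathcal K$ is a finite product of polyhedral, second-order and positive semidefinite cones.*

**Lemma 2.2** *Under Assumption 2.1, every step has exponent $1/L$, where $L:=16^{k+1}d^k$. Hence $(256d)^{-km}$ is admissible for every $\Theta\subset\mathcal D$.*

**Proof.** Fix a piece $S$. If $Z_{F'}\cap S=\emptyset$, then $g$ is bounded away from zero on $Z_F\cap S$, and the first inequality in (2.4) holds there.

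Otherwise we use $F=\mathcal D\cap\operatorname{aff}F$. The set $Z_{F'}\cap S$ is defined by the inequalities of $S$, the equations $-A(\xi)\in\operatorname{aff}F$, and $g(\xi)\le0$, all of degree at most $d$. A point of $Z_F\cap S$ can violate only the last condition. Lemma 6.2 therefore gives $\operatorname{dist}(\xi,Z_{F'}\cap S)\le Cg(\xi)^{1/L}$. Since $A$ is Lipschitz on $S$, the first inequality follows.

It suffices to prove the second inequality with $a=1/2$ for each factor of $G_F$.

- For a polyhedral factor, the classical Hoffman lemma gives $a=1$.
- For a full second-order cone, the case $\lambda=0$ is trivial, and an interior $\lambda$ gives $\|y\|\le C\lambda\cdot y$. Otherwise scale $\lambda$ to $(1,-w)$ with $\|w\|=1$. Then $y=(y_0,\bar y)$ satisfies $\|\bar y-y_0w\|^2\le2y_0\,\lambda\cdot y$. The proper faces of this cone are polyhedral.
- A face of a semidefinite cone is isometric to a semidefinite cone, on which $\lambda$ acts as a matrix $\Lambda\succeq0$. Partition $y$ according to the kernel and range of $\Lambda$. Then $\operatorname{tr}y_{22}\le C\lambda\cdot y$ and $\|y_{12}\|^2\le\operatorname{tr}y_{11}\operatorname{tr}y_{22}$. Keeping only $y_{11}$ gives the required point.

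Finally, $L\le(256d)^k$ and chains have at most $m$ steps. ∎

### 2.3 Hoffman's lemma

**Lemma 2.3 (Hoffman's lemma, uniform on polytopes)** *Let $\Theta\subset\mathcal D$ be a finite union of polytopes, and let $\alpha$ be admissible for $\Theta$. There is $C$ such that*

$$W(Q,\mathcal M(b))\le C\operatorname{dist}(\mathbb E_Q[A]+b,\mathcal K)^\alpha\qquad\text{for all }Q\in\mathscr P,\ b\in\Theta.\tag{2.5}$$

**Proof.** For a face $F$ meeting $\Theta$, let $\alpha_F$ be the infimum of the products of exponents along chains from $F$ whose end meets $\Theta$. The empty chain has product $1$. Then $\alpha\le\alpha_F\le1$, and $\alpha_F\le a\alpha_{F'}$ for a step with chosen exponent $a$ from $F$ to a face $F'$ meeting $\Theta$.

We prove by induction on $\dim F$ that, for each polytope $T\subset F\cap\Theta$, there is $C$ such that

$$W(Q,\mathcal M(b))\le C\|z-b\|^{\alpha_F}\quad\text{if }b\in T,\ y\in\mathcal K,\ z:=y-\mathbb E_Q[A]\in F.\tag{2.6}$$

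Taking $F=\mathcal D$, and $y$ the projection of $\mathbb E_Q[A]+b$ on $\mathcal K$, gives (2.5).

Put $\varepsilon:=\|z-b\|$. Since $Q\in\mathcal M(z)$, the case $\varepsilon=0$ is trivial, and this covers $\dim F=0$. Since $W$ is bounded, we may assume $0<\varepsilon\le1$. Then $y$ lies in a fixed bounded set.

*Step 1: subdivision.* By barycentric subdivision, we may restrict $b$ to one simplex with vertices $c_i\in\operatorname{ri}T_i$, where $T_0\subset\dots\subset T_r$ are faces of $T$. If some vertex is outside $\operatorname{ri}F$, let $c_j$ be the last such vertex. There is a step $(F,\lambda)$ to a face $F'$ containing $c_j$. Since $c_j\in\operatorname{ri}T_j$, this face contains $T_j$, and hence $c_0,\dots,c_j$.

The simplex is thus the convex hull of polytopes $T'\subset F'$ and $T''\subset\operatorname{ri}F$, one of which may be empty. Write

$$b=(1-s)b'+sb'',\qquad b'\in T',\quad b''\in T'',\quad s\in[0,1].$$

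If $T'$ is empty, take $s=1$. If $T''$ is empty, take $s=0$. Terms belonging to an empty set are omitted.

*Step 2: transport to the smaller face.* Suppose $T'\ne\emptyset$, and let $a$ be the chosen exponent of the step. By (2.2), $Q(Z_F)=1$ and $y\in G_F$. By (2.3),

$$\lambda\cdot y+\mathbb E_Q[g]=\lambda\cdot(z-b')\le C(\varepsilon+s),$$

and both terms on the left are nonnegative.

Let $Q'$ be the image of $Q$ under a Borel selection of the minimizers in (2.4). Let $y'$ be the projection of $y$ on $G_{F'}$, and put $z':=y'-\mathbb E_{Q'}[A]\in F'$. By (2.4), Jensen's inequality and $\varepsilon+s\le2$,

$$W(Q,Q')+\|z'-b'\|\le C(\varepsilon+s)^a.$$

The induction hypothesis for $F'$ and $T'$ now gives $P'\in\mathcal M(b')$ with

$$W(Q,P')\le C(\varepsilon+s)^{a\alpha_{F'}}\le C(\varepsilon+s)^{\alpha_F}.\tag{2.7}$$

If $s=0$, this proves (2.6).

*Step 3: mixing.* Let $s>0$. By compactness, there is $\rho\in(0,1]$ such that $F$ contains every point of $\operatorname{aff}F$ within distance $\rho$ of $T''$. Thus

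$$b^*:=b''+\rho(b-z)/\varepsilon\in F.$$

Choose $P^*\in\mathcal M(b^*)$, and put

$$t:=\frac{\varepsilon}{\varepsilon+s\rho},\qquad P:=(1-t)Q+t\big((1-s)P'+sP^*\big).$$

Since $ts\rho/\varepsilon=1-t$, we have $(1-t)z+t((1-s)b'+sb^*)=b$. Hence $P\in\mathcal M(b)$ by (2.1). By (2.7),

$$W(Q,P)\le t\big((1-s)W(Q,P')+s\operatorname{diam}\Xi\big)\le\frac{C\varepsilon(\varepsilon+s)^{\alpha_F}}{\rho(\varepsilon+s)}\le\frac C\rho\,\varepsilon^{\alpha_F}.$$

The constant is independent of $b$, $Q$ and $y$, which proves (2.6). ∎

### 2.4 Hölder continuity of the ambiguity set

**Assumption 2.2** *There are $\sigma>0$ and $\nu_1,\nu_2\in(0,1]$ such that, on $X\times U$,*

$$\|B(x,u)-B(x',u')\|\le\sigma\big(\|x-x'\|^{\nu_1}+\|u-u'\|^{\nu_2}\big).$$

**Theorem 2.1 (Hölder continuity without the Slater condition)** *Let (1.3) and Assumption 2.2 hold. Suppose that $B(X\times U)\subset\Theta\subset\mathcal D$, where $\Theta$ is a finite union of polytopes, and let $\alpha$ be admissible for $\Theta$. Then there is $C$ such that, on $X\times U$,*

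$$\mathbb H_W(\mathcal P(x,u),\mathcal P(x',u'))\le C\big(\|x-x'\|^{\alpha\nu_1}+\|u-u'\|^{\alpha\nu_2}\big).\tag{2.8}$$

*Under Assumption 2.1, one can always take $\alpha=(256d)^{-km}$.*

**Proof.** Let $b,b'\in\Theta$. Each $Q\in\mathcal M(b')$ satisfies $\operatorname{dist}(\mathbb E_Q[A]+b,\mathcal K)\le\|b-b'\|$. Lemma 2.3 and symmetry give $\mathbb H_W(\mathcal M(b),\mathcal M(b'))\le C\|b-b'\|^\alpha$. Now apply Assumption 2.2. ∎

**Remark 2.1** The hypothesis on $\Theta$ holds in each of the following cases.

(i) Under the Slater condition, shrink $X\times U$ and take a small cube in $\operatorname{int}\mathcal D$. Then $\alpha=1$, without Assumption 2.1. Only Step 3 with $s=1$ is needed, and it gives $d_{TV}(Q,P)\le2\varepsilon/\rho$ without using compactness of $\Xi$. This recovers [21, Theorem 2.1].

(ii) The sets $X$ and $U$ are polytopes, $B$ is affine in each of $x$ and $u$ separately, and the ambiguity sets are nonempty. Take the convex hull of the values of $B$ at pairs of vertices.

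(iii) In the mean–covariance model of [21, Section 5.1], the mean $\mu\in\Xi$ is fixed and the covariance bound is $\sum_{j=1}^Jw_j(x,u)\Sigma_j$, with $\Sigma_j\succeq0$ and $w_j\in[0,1]$. The measure $\delta_\mu$ is feasible for all weights, whereas the Slater condition fails whenever the bound is singular.

A one-sided estimate needs no structure in the parameters.

**Corollary 2.1** *Suppose that $\mathcal P(x_0,u_0)\ne\emptyset$ and that Assumption 2.1 holds for $A=\Psi(x_0,u_0,\cdot)$. With $\alpha=(256d)^{-km}$, there is $C$ such that, whenever $\mathcal P(x,u)\neq\emptyset$,*

$$\mathbb D_W(\mathcal P(x,u),\mathcal P(x_0,u_0))\le C\sup_{\xi\in\Xi}\|\Psi(x,u,\xi)-\Psi(x_0,u_0,\xi)\|^\alpha.$$

**Proof.** Apply Lemmas 2.2 and 2.3 with $\Theta=\{0\}$. ∎

The first construction below chains together $m$ copies of a standard example for the Łojasiewicz exponent [1, Example 1], in the manner of the semidefinite example in [19].

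**Theorem 2.2 (Sharpness)**

*(i) For all $k,m,d\ge1$, there are a box $\Xi\subset\mathbb R^k$, a mapping $A$ satisfying Assumption 2.1(a), and a $1$-Lipschitz objective $f(\xi)$ with the following property. For $\mathcal K=\mathbb R^m_-$ and $B=(-u,0,\dots,0)$, $u\in[0,1]$, all ambiguity sets are nonempty and*

$$\vartheta(u)-\vartheta(0)\ge\tfrac1m\,u^{d^{-km}}.$$

*Thus the last assertion of Theorem 2.1 fails for every $\alpha>d^{-km}$.*

*(ii) Let $\Theta\subset\mathbb R^m$ be nonempty, compact, convex and semialgebraic, but not a polytope. There is a system satisfying Assumption 2.1 for which $\mathcal D=\Theta$ and $\mathcal M$ is discontinuous on $\Theta$.*

**Proof.** Part (i). Let $\Xi=[0,2m-1]\times[0,1]^{k-1}$. For $j=1,\dots,m$, put $c_j=(2j-2,0,\dots,0)$ and $I_j=c_j+[0,1]^k$. On $\Xi$, the distance $r_j(\xi):=\operatorname{dist}(\xi,I_j)$ is piecewise affine. The function $\chi_j:=\max\{1-r_j,0\}$ equals $1$ on $I_j$ and $0$ on the other cubes. Define

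$$p(\eta):=\max\{|\eta_2-\eta_1^d|,\dots,|\eta_k-\eta_{k-1}^d|,|\eta_k|^d\},$$

$$a_j(\xi):=\min\{p(\xi-c_j),\chi_j(\xi)\},\qquad h_j(\xi):=\min\{|\xi_1-2j+2|,\chi_j(\xi)\}.$$

Take $f=h_m$ and the constraints

$$\mathbb E_P\big[a_1+\min_jr_j\big]\le u,\qquad \mathbb E_P[a_j-h_{j-1}]\le0\quad(2\le j\le m).$$

The measure $\delta_{c_1}$ is always feasible. At $u=0$, a feasible measure is concentrated on $\bigcup_jI_j$, where $a_j=0$ implies $h_j=0$. Successive use of the constraints gives $a_j=h_j=0$ almost surely for all $j$. Hence $\vartheta(0)=0$.

Let $\eta(t)=(t,t^d,\dots,t^{d^{k-1}})$, so that $p(\eta(t))=t^{d^k}$, and let $t_j=u^{d^{-kj}}$. The uniform measure on the $m$ points $c_j+\eta(t_j)$ is feasible at $u$, and its objective value is $t_m/m$.

Part (ii). The set $\Theta$ has infinitely many extreme points. Choose extreme points $b_j\to b_0$ with $b_j\ne b_0$. Take

$$\Xi=(\Theta\times\{0\})\cup\{(b_0,1)\},\qquad A(\eta,t)=-\eta,\qquad\mathcal K=\{0\}.$$

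Assumption 2.1 holds for some $d$ by [4, Theorem 2.7.2]. Extremality gives $\mathcal M(b_j)=\{\delta_{(b_j,0)}\}$, whereas $\delta_{(b_0,1)}\in\mathcal M(b_0)$. ∎

### 2.5 General dependence on the parameters

Without (1.3), continuity can fail even on a segment, as $u\,\mathbb E_P[\xi]=0$ with $u,\xi\in[0,1]$ shows. For piecewise polynomial data, loss of continuity is the only obstruction to a Hölder estimate.

Let $\Psi(x,u,\xi)=\Phi(B(x,u),\xi)$, where $B$ takes values in a compact set $\Theta\subset\mathbb R^q$. Put

$$\mathcal N(\theta):=\{P\in\mathscr P:\mathbb E_P[\Phi(\theta,\xi)]\in\mathcal K\}.$$

A set-valued mapping $S$ is *inner semicontinuous* at $\theta$ if $\operatorname{dist}(s,S(\theta_j))\to0$ for every $s\in S(\theta)$ and every sequence $\theta_j\to\theta$ in its domain.

**Theorem 2.3 (A necessary and sufficient condition)** *Let $\Phi$ be piecewise polynomial of degree at most $d$ on $\Theta\times\Xi$, with $d\ge2$, and Lipschitz in $\theta$ uniformly in $\xi$. Suppose that Assumption 2.1(b) holds and that $\mathcal N(\theta)\ne\emptyset$ on $\Theta$. Put $\beta=d^{-ck(q+km)}$, where $c$ is a sufficiently large absolute constant. The following are equivalent.*

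*(a) For every Lipschitz $h$, the function $\theta\mapsto\max_{P\in\mathcal N(\theta)}\mathbb E_P[h]$ is continuous on $\Theta$.*

*(b) $\mathcal N$ is inner semicontinuous on $\Theta$.*

*(c) For some $C$, $W(Q,\mathcal N(\theta))\le C\operatorname{dist}(\mathbb E_Q[\Phi(\theta,\xi)],\mathcal K)^\beta$ for all $Q\in\mathscr P$ and $\theta\in\Theta$.*

*(d) For some $C$, $\mathbb H_W(\mathcal N(\theta),\mathcal N(\theta'))\le C\|\theta-\theta'\|^\beta$ on $\Theta$.*

*Under these conditions and Assumption 2.2, (2.8) holds with $\alpha=\beta$.*

**Proof.** The implications (c)⇒(d)⇒(a) and the last assertion are immediate.

(a)⇒(b). Suppose that $\theta_j\to\theta$ and that some $Q\in\mathcal N(\theta)$ stays a positive distance from $\mathcal N(\theta_j)$. Along a subsequence, these sets converge in $\mathbb H_W$ to a compact convex set not containing $Q$. A continuous function strictly separates $Q$ from this set. By uniform approximation, so does a Lipschitz function, contradicting (a).

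(b)⇒(c). Define

$$\omega(\varepsilon):=\sup\{W(Q,\mathcal N(\theta)):\theta\in\Theta,\ Q\in\mathscr P,\ \operatorname{dist}(\mathbb E_Q[\Phi(\theta,\xi)],\mathcal K)\le\varepsilon\}.$$

If $(\theta_j,Q_j)\to(\theta,Q)$ and the residuals tend to zero, then $Q\in\mathcal N(\theta)$. Compactness and (b) therefore give $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

We next describe $\omega$ with finitely many variables. Let $\mathcal K^*$ be the dual cone. Apply the minimax theorem [7] on the compact convex set of probability measures on $\Xi\times\Xi$ with first marginal $Q$. Together with measurable selection, it gives

$$W(Q,\mathcal N(\theta))=\sup_{\lambda\in\mathcal K^*}\mathbb E_Q[\varphi_\lambda],\qquad \varphi_\lambda(\xi):=\min_{\eta\in\Xi}\{\|\xi-\eta\|-\lambda\cdot\Phi(\theta,\eta)\}.$$

The supremum need not be attained. By Carathéodory's theorem, $m+2$ atoms reproduce the expectation of $(\Phi(\theta,\cdot),\varphi_\lambda)$. Hence $\omega(\varepsilon)>t$ if and only if there exist $\theta\in\Theta$, $y\in\mathcal K$, $\lambda\in\mathcal K^*$, points $\xi_i\in\Xi$, probability weights $p_i$ and reals $a_i$, $i\le m+2$, such that

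$$\Big\|\sum_ip_i\Phi(\theta,\xi_i)-y\Big\|\le\varepsilon,\qquad\sum_ip_ia_i>t,$$

$$\|\xi_i-\eta\|\ge a_i+\lambda\cdot\Phi(\theta,\eta)\qquad\text{for all }\eta\in\Xi\text{ and all }i.$$

Write the semidefinite blocks of $y$ and $\lambda$ as Gram matrices, and handle the pieces by Boolean combinations. The resulting formula has $O(q+km)$ existential variables, then $k$ universal variables, and degrees at most $2d+2$.

Eliminating two quantifier blocks of sizes $n_1,n_2$ from a formula of degree $\delta$ produces polynomials of degree at most $\delta^{O(n_1n_2)}$, regardless of the number of input polynomials [2, Theorem 14.16]. So $\{(\varepsilon,t):\varepsilon>0,\ t<\omega(\varepsilon)\}$ is described by nonzero polynomials of degree at most $1/\beta$. Each point $(\varepsilon,\omega(\varepsilon))$ is a boundary point of this set, and hence a zero of one of them.

By Lemma 6.1, the nondecreasing function $\omega$ either vanishes near zero or satisfies $\omega(\varepsilon)\sim C\varepsilon^\kappa$, with $\kappa$ rational of denominator at most $1/\beta$. Since $\kappa>0$, we have $\kappa\ge\beta$. Boundedness of $W$ now gives (c). ∎

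Under (1.3), inner semicontinuity can be tested in finite dimensions. Let $F(b)$ be the face of $\mathcal D$ with $b\in\operatorname{ri}F(b)$, and put $Z(b)=Z_{F(b)}$ and $G(b)=G_{F(b)}$. The next result is modelled on Papadopoulou's characterization of stable convex sets [16].

**Proposition 2.1** *Under Assumption 2.1(b), $\mathcal M$ is inner semicontinuous at $b_0\in\mathcal D$ if and only if $Z$ and $G$ are. Under Assumption 2.1, $\mathcal M$ is therefore Hölder continuous on some neighborhood of $b_0$ in $\mathcal D$ if and only if $Z$ and $G$ are inner semicontinuous on some such neighborhood.*

The Slater condition gives the special case $Z\equiv\Xi$, $G\equiv\mathcal K$ near $b_0$.

**Proof.** *Sufficiency.* Suppose that $P\in\mathcal M(b_0)$, $b_j\to b_0$ and $\inf_jW(P,\mathcal M(b_j))>0$. Choose such a sequence with $\dim F(b_j)$ constant and as small as possible. Push $P$ forward to $Z(b_j)$ by a Borel nearest-point map, and project $\mathbb E_P[A]+b_0\in G(b_0)$ on $G(b_j)$. By (2.2) and dominated convergence, this produces $z_j\in F(b_j)$ and $P_j\in\mathcal M(z_j)$ with $z_j\to b_0$ and $P_j\to P$.

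For large $j$, $\varepsilon_j:=\|b_j-z_j\|$ is positive. Let $r_j$ be the largest number in $(0,\sqrt{\varepsilon_j}]$ for which $c_j:=b_j+r_j(b_j-z_j)/\varepsilon_j$ belongs to $F(b_j)$. By (2.1),

$$W(P,\mathcal M(b_j))\le W(P,P_j)+\frac{\varepsilon_j}{\varepsilon_j+r_j}\,W(P,\mathcal M(c_j)).$$

Both factors of the last term must eventually stay away from zero. The first forces $r_j<\sqrt{\varepsilon_j}$, so $c_j$ is on the relative boundary of $F(b_j)$. Since $c_j\to b_0$, the second then contradicts minimality of the dimension.

*Necessity.* Let $\xi\in Z(b_0)$ and $y\in G(b_0)$. Since $b_0\in\operatorname{ri}F(b_0)$, we can write $b_0=\tau(y-A(\xi))+(1-\tau)z$ with $\tau\in(0,1)$ and $z\in\mathcal D$. Thus some $P\in\mathcal M(b_0)$ has an atom at $\xi$, and its slack $\bar y:=\mathbb E_P[A]+b_0$ satisfies $\bar y-2w\in\mathcal K$, where $w:=\tau y/2$.

Given $b_j\to b_0$, choose $P_j\in\mathcal M(b_j)$ converging to $P$. By (2.2), $\operatorname{dist}(\xi,Z(b_j))\to0$, and the slacks $\bar y_j\in G(b_j)$ converge to $\bar y$. Since $G(b_j)$ is a face of $\mathcal K$, it suffices to find $w_j\to w$ with $w_j,\ \bar y_j-w_j\in\mathcal K$ for large $j$. We do this factor by factor.

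- In a polyhedral factor, take $w_j=w$. Each defining functional either vanishes at $w$ or is positive at $\bar y-w$.
- In a second-order factor, take $w_j=w$ if $\bar y$ is interior. Otherwise $w=r\bar y$ with $r\in[0,1/2]$, and we take $w_j=r\bar y_j$.
- In a semidefinite factor, write $w=\bar y^{1/2}T\bar y^{1/2}$ with $0\preceq T\preceq I$, and take $w_j=\bar y_j^{1/2}T\bar y_j^{1/2}$.

For the last assertion, $\mathcal D$ is semialgebraic by the Carathéodory and Tarski–Seidenberg theorems. Apply Theorem 2.3 to its intersection with a small closed ball, increasing $d$ if necessary. ∎

## 3 Stability analysis of the optimal values

**Assumption 3.1** *$X$ is nonempty and compact, and $|f(x,\xi)-f(x',\xi')|\le\ell(\|x-x'\|+\|\xi-\xi'\|)$ on $X\times\Xi$.*

Some modulus of continuity in $\xi$ is needed. For $\mathbb E_P[\xi]\le u$ on $[0,1]$ and an objective $f(\xi)$, we have $\vartheta(u)-\vartheta(0)\ge f(u)-f(0)$.

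**Theorem 3.1 (Hölder continuity of $v$ and $\vartheta$)** *Let Assumption 3.1 hold, and let (2.8) hold by Theorem 2.1 or Theorem 2.3. Then there is $C$ such that, for all $x,x'\in X$ and $u,u'\in U$,*

$$|v(x,u)-v(x',u')|\le C\big(\|x-x'\|^{\alpha\nu_1}+\|u-u'\|^{\alpha\nu_2}\big),$$

$$|\vartheta(u)-\vartheta(u')|\le C\|u-u'\|^{\alpha\nu_2}.$$

**Proof.** For $P\in\mathcal P(x,u)$, let $P'$ be a nearest point in $\mathcal P(x',u')$. Then

$$\mathbb E_P[f(x,\xi)]\le v(x',u')+\ell\|x-x'\|+\ell W(P,P').$$

Take the supremum over $P$, and use (2.8), boundedness of $X$ and symmetry. The second estimate follows from $|\vartheta(u)-\vartheta(u')|\le\sup_x|v(x,u)-v(x,u')|$. ∎

By Theorem 2.2(i), the exponent $(256d)^{-km}$ is optimal up to the constant $256$ for the optimal values as well.

## 4 Stability analysis of the optimal solutions

Theorem 4.2 of [21] treats decisions together with dual multipliers, under Slater and growth conditions. Here optimal multipliers need not exist, as the maximization of $\mathbb E_P[\xi]$ subject to $\mathbb E_P[\xi^2]\le0$ on $[0,1]$ shows. We therefore consider $\mathbb S(u):=\operatorname{argmin}_{x\in X}v(x,u)$.

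**Theorem 4.1** *Assume the setting of Theorem 3.1, and fix $u_0\in U$. Suppose that*

$$v(x,u_0)-\vartheta(u_0)\ge c_0\operatorname{dist}(x,\mathbb S(u_0))^p\qquad(x\in X)\tag{4.1}$$

*for some $c_0,p>0$. Then there is $C$ such that*

$$\mathbb D(\mathbb S(u),\mathbb S(u_0))\le C\|u-u_0\|^{\alpha\nu_2/p}\qquad(u\in U).$$

*Condition (4.1) holds automatically, for some $c_0$ and $p$, if $X$, $\Xi$, $\mathcal K$, $f$ and $\Psi(\cdot,u_0,\cdot)$ are semialgebraic.*

**Proof.** The solution sets are nonempty and compact because $v$ is continuous. For $x\in\mathbb S(u)$,

$$v(x,u_0)-\vartheta(u_0)\le2\sup_{x'\in X}|v(x',u)-v(x',u_0)|\le C\|u-u_0\|^{\alpha\nu_2}.$$

This proves the estimate. By Carathéodory's theorem, measures with at most $m+2$ atoms suffice to compute $v$. For semialgebraic data, $v(\cdot,u_0)-\vartheta(u_0)$ and $\operatorname{dist}(\cdot,\mathbb S(u_0))$ are therefore continuous semialgebraic functions on the compact set $X$, with the same zeros. The Łojasiewicz inequality [4, Corollary 2.6.7] gives (4.1). ∎

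## 5 Applications

### 5.1 Polynomial moment problems

For classical moment systems, the exponent can be bounded independently of the number of constraints.

**Theorem 5.1** *Let Assumption 2.1 hold, with $A$ a single polynomial mapping of degree at most $d$ and $\mathcal K$ polyhedral. Then Theorems 2.1, 3.1 and 4.1 hold with*

$$\alpha=L^{-\min\{m,\ 1+d+\dots+d^{k-1}\}},\qquad L=16^{k+1}d^k.$$

*For fixed $k$ and $d\to\infty$, the supremum $\alpha_*$ of the exponents valid in Theorem 2.1 for all such systems, with $m$ arbitrary, satisfies $\log(1/\alpha_*)\asymp d^{k-1}\log d$.*

**Proof.** Let $g_1,g_2,\dots$ be the polynomials of a chain $\mathcal D=F_0,F_1,\dots$, and let $V_i\subset\mathbb C^k$ be the common zero set of $g_1,\dots,g_i$. Then $Z_{F_i}=\Xi\cap V_i$. If $g_i$ vanishes on every positive-dimensional irreducible component of $V_{i-1}$, then $Z_{F_{i-1}}\setminus Z_{F_i}$ is finite. Since $\mathcal K$ is polyhedral, that step has exponent $1$.

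To count the other steps, put $w_0=0$ and $w_j=1+dw_{j-1}$. Give a component of dimension $j$ and degree $e$ the weight $ew_j$. If $j\ge1$ and $g_i$ does not vanish on it, Bézout's theorem replaces it by components of total weight at most $dew_{j-1}=ew_j-e$. The total weight never increases and starts at $w_k=1+d+\dots+d^{k-1}$. So there are at most $w_k$ such steps, and $\alpha$ is admissible by Lemma 2.2.

For the reverse estimate when $k=1$, maximize $\mathbb E_P[\xi]$ subject to $\mathbb E_P[\xi^d]\le u$ on $[0,1]$. The value is $u^{1/d}$.

For $k\ge2$ and $d\ge2k$, put $r=\lfloor d/(2k)\rfloor$, $e=\lfloor d/2\rfloor$ and $N=(r+1)^{k-1}$. Write $\xi=(t,z)\in[0,1]\times[0,1]^{k-1}$. Let $l_1,\dots,l_N$ be the tensor Lagrange basis for the grid $\{0,1/r,\dots,1\}^{k-1}$. The constraints

$$\mathbb E_P\Big[\sum_{i=1}^{k-1}\prod_{j=0}^r(z_i-j/r)^2\Big]\le0,\qquad\mathbb E_P[t^el_1(z)]\le u,$$

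$$\mathbb E_P[t^el_j(z)-t\,l_{j-1}(z)]\le0\qquad(2\le j\le N)$$

have degree at most $d$. They confine $z$ to the grid, and at $u=0$ they force $t=0$ almost surely. For $u\in[0,1]$, it is feasible to place mass $1/N$ at $t=u^{e^{-j}}$ above the $j$th grid point, for each $j$. Testing with $f=t$ gives $\alpha_*\le e^{-N}$, and $N\ge(d/2k)^{k-1}$. ∎

### 5.2 Piecewise affine moment problems

Let Assumption 2.1 hold with $d=1$ and $\mathcal K$ polyhedral. This covers conditions on means and on absolute deviations from fixed centers, over a polytope $\Xi$. The classical Hoffman lemma then replaces Lemma 6.2 in the proof of Lemma 2.2, so every step has exponent $1$.

Moreover, $\mathcal D$ is a polyhedron, so each bounded subset of $\mathcal D$ lies in a polytope inside $\mathcal D$. Thus (2.8) holds with $\alpha=1$ whenever $B$ is bounded, Assumption 2.2 holds and the ambiguity sets are nonempty. For this class, removing the Slater condition costs nothing in the exponent.

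## References

[1] S. Basu and A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] G. Blekherman and L. Fialkow, The core variety and representing measures in the truncated moment problem, *J. Operator Theory*, Vol. 84, 2020.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.*, Vol. 83, 1981.

[6] D. D'Acunto and K. Kurdyka, Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials, *Ann. Polon. Math.*, Vol. 87, 2005.

[7] K. Fan, Minimax theorems, *Proc. Natl. Acad. Sci. USA*, Vol. 39, 1953.

[8] D. Gale, V. Klee and R. T. Rockafellar, Convex functions on convex polytopes, *Proc. Amer. Math. Soc.*, Vol. 19, 1968.

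[9] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.*, Vol. 24, 1983.

[10] J. Kollár, An effective Łojasiewicz inequality for real polynomials, *Period. Math. Hungar.*, Vol. 38, 1999.

[11] G. Li, B. S. Mordukhovich and T. S. Pham, New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors, *Math. Program.*, Vol. 153, 2015.

[12] S. B. Lindstrom, B. F. Lourenço and T. K. Pong, Error bounds, facial residual functions and applications to the exponential cone, arXiv:2010.16391.

[13] Y. Liu, A. Pichler and H. Xu, Discrete approximation and quantification in distributionally robust optimization, *Math. Oper. Res.*, Vol. 44, 2019.

[14] Y. Liu, X. Yuan and J. Zhang, Discrete approximation scheme in distributionally robust optimization, *Numer. Math. Theor. Meth. Appl.*, Vol. 14, 2021.

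[15] B. F. Lourenço, Amenable cones: error bounds without constraint qualifications, *Math. Program.*, Vol. 186, 2021.

[16] S. Papadopoulou, On the geometry of stable compact convex sets, *Math. Ann.*, Vol. 229, 1977.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[18] C. Schlosser, Convergence rate for linear minimizer-estimators in the moment-sum-of-squares hierarchy, arXiv:2502.18370.

[19] J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.*, Vol. 10, 2000.

[20] H. Sun and H. Xu, Convergence analysis for distributionally robust optimization and equilibrium problems, *Math. Oper. Res.*, Vol. 41, 2016.

[21] J. Zhang, H. Xu and L. Zhang, Quantitative stability analysis for distributionally robust optimization with moment constraints, *SIAM J. Optim.*, Vol. 26, 2016. Numbering follows the preprint of September 17, 2015.

## 6 Appendix

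**Lemma 6.1** *A positive semialgebraic function $\phi$ on $(0,t_0)$ satisfies $\phi(t)\sim ct^\kappa$ as $t\downarrow0$, with $c>0$ and $\kappa$ rational. If a nonzero complex polynomial of degree at most $\Delta$ vanishes at $(t_j,\phi(t_j))$ for some sequence $t_j\downarrow0$, then $\kappa$ has denominator at most $\Delta$.*

**Proof.** The first assertion is the Puiseux expansion. For the second, two distinct monomials $t^i\phi^l$ and $t^{i'}\phi^{l'}$ of the polynomial must have the same order. Hence $(l-l')\kappa=i'-i$, with $0<|l-l'|\le\Delta$. ∎

Effective error bounds for polynomial systems are given in [1, 10, 11]. We need the order $d^k$, found in [10] for isolated solutions, for arbitrary solution sets. This estimate is only a tool here, and we claim no priority for it. The proof combines the lifting of a maximum of polynomials from [11] with minimization of the gradient on level sets, as in [6].

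**Lemma 6.2** *Let $p=\max_ip_i$, where the $p_i$ are finitely many polynomials on $\mathbb R^k$ of degree at most $d$, $d\ge1$. Suppose $S=\{p\le0\}\ne\emptyset$. For each compact $T\subset\mathbb R^k$, there is $C$ such that*

$$\operatorname{dist}(\xi,S)\le C\max\{p(\xi),0\}^{1/L}\quad(\xi\in T),\qquad L=16^{k+1}d^k.$$

**Proof.** *Step 1: a gradient inequality.* Let $h(z)$, $z=(\xi,\mu)\in\mathbb R^k\times\mathbb R^k$, be a polynomial of degree at most $d$ in $\xi$ and at most $1$ in $\mu$. Fix $R>0$. We claim that, for some $c,t_0>0$,

$$\|\nabla h(z)\|\ge c\,h(z)^{1-1/L}\qquad\text{if }\|z\|\le R,\ 0<h(z)<t_0.\tag{6.1}$$

The image of the ball under $h$ is a compact interval. We may assume that it contains some interval $(0,t_0)$, since otherwise the claim is vacuous for small $t_0$. Put

$$H:=\sum_i(\partial_ih)^2,\qquad\phi(t):=\min\{H(z):\|z\|\le R,\ h(z)=t\}.$$

The classical Łojasiewicz gradient inequality and compactness give $\phi(t)\ge ct^{2\tau}$ for small $t$, with some $\tau<1$. So $\phi(t)\sim c't^\kappa$ with $\kappa<2$.

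All small positive $t$ are regular values of $h$ and of its restriction to the sphere $\|z\|=R$. Each minimizer therefore has Lagrange multipliers $a,e$ satisfying

$$\nabla H=a\nabla h+ez,\qquad\text{with }e=0\ \text{ or }\ z^Tz=R^2.$$

The two alternatives define complex algebraic sets in the variables $(z,a,e)$. For one of them, say $V$, the image under $(h,H)$ contains points $(t_j,\phi(t_j))$ with $t_j\downarrow0$. On the smooth part of each irreducible component of $V$, we have $dH=a\,dh$. The Zariski closure of the image is thus a plane curve $\Gamma$ together with finitely many points.

The image is constructible, so a generic line meets it in exactly $\deg\Gamma$ points. The preimage of this line in $V$ has at least $\deg\Gamma$ irreducible components. It is defined by equations of degree at most $2d$ in $\xi$ and at most $2$ in $(\mu,a,e)$. The monomials with these degree bounds embed $\mathbb C^k\times\mathbb C^{k+2}$ as an affine Segre–Veronese variety of degree

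$$\binom{2k+2}{k}(2d)^k2^{k+2}\le2^{4k+3}d^k=L/2.$$

Under this embedding the preimage is a section by an affine subspace. By the Bézout inequality [9], it has at most $L/2$ irreducible components. Hence $\deg\Gamma\le L/2$. Lemma 6.1 and $\kappa<2$ now give $\kappa\le2-2/L$, which proves (6.1).

*Step 2: the maximum.* Let $w$ be a convex combination of the gradients of the polynomials active at $\xi$. By Carathéodory's theorem, $w=\sum_{j=0}^k\mu_j\nabla p_{i_j}(\xi)$ for active indices $i_j$ and probability weights $\mu_j$. The polynomial

$$h(\xi,\mu)=p_{i_0}(\xi)+\sum_{j=1}^k\mu_j\big(p_{i_j}(\xi)-p_{i_0}(\xi)\big)$$

has value $p(\xi)$ and gradient $(w,0)$ at this point. There are finitely many choices of indices. So (6.1) gives $c,t_0>0$ such that

$$\|w\|\ge c\,p(\xi)^{1-1/L}\qquad\text{if }\operatorname{dist}(\xi,T)\le1,\ 0<p(\xi)<t_0.\tag{6.2}$$

*Step 3: the error bound.* Put $\psi=\max\{p,0\}^{1/L}$ and $c_1=c/(2L)$. Let $\xi\in T$ satisfy $0<p(\xi)<t_0$ and $\psi(\xi)<c_1$. Let $\eta$ minimize $\psi(\cdot)+c_1\|\cdot-\xi\|$ on $\mathbb R^k$. Then $\|\eta-\xi\|\le\psi(\xi)/c_1<1$ and $p(\eta)\le p(\xi)$.

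If $p(\eta)>0$, the optimality condition gives a convex combination $w$ of active gradients at $\eta$ with $L^{-1}p(\eta)^{1/L-1}\|w\|\le c_1$. This contradicts (6.2). Hence $\eta\in S$ and $\operatorname{dist}(\xi,S)\le\psi(\xi)/c_1$.

On the rest of $T\setminus S$, the function $\psi$ is bounded away from zero and the distance to $S$ is bounded. ∎
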